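# Graph-Spline Assisted Coded Computing: Order-Optimal Accuracy and Precision for Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrut and B-spline coded computing handle non-polynomial functions, but their error bounds do not vanish when a constant fraction of the workers fail. We determine, up to constant factors in the exponent, the best accuracy that a one-round scheme can guarantee for analytic functions when the workers have finite precision. A master holds $K$ points of $[-1,1]^d$. Each of $N\ge K$ workers returns one $b$-bit value of a black-box function that is bounded and holomorphic in a fixed complex neighbourhood of the cube. Up to $S$ workers straggle and up to $A$ are Byzantine. Let $F=S+2A$. If $d\ge 2K$ and $2N/K\le F\le(1-\gamma)N$ for a fixed $\gamma>0$, the optimal worst-case error is $2^{-\Theta(D)+O(1)}$, where
$$D=\min\Big\{\frac NK,\ \frac{b}{\log (KF/N)}\Big\}.$$
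The converse covers nonlinear encoders and decoders. The matching scheme has a real linear encoder, built from analytic splines whose pieces are joined along an expander graph. Against stragglers it uses $O(N)+Kb^{O(1)}$ operations per coordinate, and against Byzantine workers it runs in polynomial time. When half of the workers straggle, it reaches any fixed accuracy with $O(\log K)$ bits, whereas Berrut and B-spline coded computing with Chebyshev encoding points need $\Omega(K)$ bits.

## I. Introduction

In coded computing, a master sends combinations of its $K$ data blocks to $N$ workers, so that the desired function values can be recovered although some workers fail. Lagrange coded computing [2] does this exactly for polynomials. Over the real numbers its accuracy is limited by conditioning [3], and the stabilized polynomial codes of [4], [5] have condition number bounds that grow exponentially with the number $S$ of stragglers.

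Berrut approximated coded computing (BACC) [6] extends the approach to non-polynomial functions, with error $O(S^3/N)$. Borah, Harshan and Lalitha [1] replaced its global interpolant by a cubic spline. Their B-spline assisted coded computing (BSCC) decodes in linear time, and a bound on the norm of its interpolation operator gives error $O(S^5/N^2)$. Smoothing splines give mean squared error $O(S^3/N^3)$ [7]. Byzantine workers, which [1] leaves for future work together with robust spline encoders, are studied in [8], [9].

None of these rates tends to zero when $S$ is a fixed fraction of $N$. On the other hand, replication is already exact when $S<\lfloor N/K\rfloor$. The case for coding therefore rests on the following question: beyond the reach of replication, how many workers and how many bits of precision does a given accuracy cost? Finite smoothness gives no convergence in this range (Remark 1), so we consider analytic functions. These include the test functions $x\sin x$ and $1/(1+e^{-x})$ of [1].

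### A. Contributions

We answer the question up to constant factors, for black-box bounded analytic functions with $d\ge2K$, $N\ge K$ and $2N/K\le S+2A\le(1-\gamma)N$ (Corollary 1). In particular, for a fixed fraction of faults and large $K$, a small error $\delta$ requires
$$N=\Theta\big(K\log\tfrac1\delta\big)\ \text{workers}\qquad\text{and}\qquad b=\Theta\big(\log K\cdot\log\tfrac1\delta\big)\ \text{bits},$$
and one scheme attains both.

That scheme is graph-spline assisted coded computing (GSCC), described in Section III. It keeps the piecewise structure of BSCC, but joins the pieces along an expander instead of a path. We bound the norm of its interpolation operator uniformly over straggler patterns, and apply the operator in nearly linear time by solving a flow problem on the graph (Theorems 1 and 2). Operator stability alone does not suffice, because the approximation error of a non-polynomial function is amplified along with the noise. We overcome this by placing the data at distance $K^{O(1)}$ from the evaluation points and using only half of the fitted coefficients. The converse is Theorem 3. The constants are large, and we make no claim about performance at small $K$.

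Several ingredients are borrowed. Graph splines are functions on a Riemann surface, and we multiply them as in algebraic-geometry secret sharing [10]. Codes and surfaces built on expanders appear in [11], [12]. Our basis comes from a small-norm Riemann–Hilbert problem [13]. The Byzantine decoder is a noisy version of the Welch–Berlekamp algorithm [14], in the spirit of [15]. Extrapolation with a precision-dependent degree is analysed in [16], and evaluation close to the origin is used for matrix products in [17]. The bound on the number of workers is a quantitative analogue of the Singleton bound for products of codes [18].

## II. Preliminaries on Graph Splines

We write $[K]=\{0,\dots,K-1\}$ and $\log=\log_2$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector or the induced norm of a matrix. Products, quotients and exponentials of vectors are entrywise. Constants $C,c>0$ may change from line to line. They are absolute, except that in Proposition 2, Theorem 2 and Corollary 1 they may depend on the parameters $\rho,\gamma$ of Section III.

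There is an absolute $\lambda<1$ with the following property. For every $K\ge2$ there are $K\times K$ permutation matrices $\mathbf P_1,\dots,\mathbf P_7$, with $\mathbf P_s^2=\mathbf I$, such that
$$\mathbf W=\tfrac12\mathbf I+\tfrac1{14}\sum_{s=1}^7\mathbf P_s$$
has Euclidean norm at most $\lambda$ on vectors with zero sum. To obtain them, take a cubic expander [19], attach a leaf if $K$ is odd, and split the edges greedily into seven matchings. For bounded $K$ a path suffices.

**Definition 1.** For $s\in\{\pm1,\dots,\pm7\}$ let $\mathbf P_{-s}=\mathbf P_s$ and $a_s=4s\,\mathrm i$. The *knots* are the horizontal segments $I_s=[a_s-\epsilon,a_s+\epsilon]$, where $\epsilon>0$ is a small absolute constant. Let $U_s$ be the open unit disc about $a_s$, and put $q(z)=\prod_s(z-a_s)$ and $r=30$.

The polynomial $q$ is real, has degree 14, and satisfies $|q|\ge1$ on $[-1,1]$ and on $|z|=r$.

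**Definition 2.** Let each $\mathbf J_s$ be a diagonal matrix times $\mathbf P_s$, with $\mathbf J_s^2=\mathbf I$ and $\|\mathbf J_s\|\le\epsilon^{-7/4}$. A *$\mathbf J$-spline*, on $\mathbb C$ or on a disc containing $|z|\le r$, is a $\mathbb C^K$-valued function $g$ that is holomorphic off the knots and bounded near them, and whose limits from above and below are continuous and satisfy
$$g^+=\mathbf J_s\,g^-\quad\text{in the interior of } I_s .$$
When $\mathbf J=\mathbf P$, we call $g$ a *graph spline*.

Thus each vertex $k$ carries a piece $g_k$, which continues across a knot into the piece of a neighbouring vertex. Equivalently, $g$ is a holomorphic function on the Riemann surface $\Sigma$ obtained by gluing $K$ sheets crosswise along the knots. Products of graph splines are graph splines, and so are their compositions with holomorphic functions.

**Proposition 1.** *For each such $\mathbf J$ there is a matrix function $\mathbf B_{\mathbf J}$, holomorphic and invertible off the knots, with the following properties.*

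1. *Outside the discs $U_s$, $\|\mathbf B_{\mathbf J}(z)-\mathbf I\|\le\min\{1/2,\,C/|z|\}$.*
2. *If $g$ is a $\mathbf J$-spline, then $\mathbf B_{\mathbf J}^{-1}g$ extends holomorphically over the knots.*
3. *The matrix $\mathbf B=\mathbf B_{\mathbf P}$ is real on the real axis. The columns of $q\mathbf B$ are graph splines, and $\|q\mathbf B\|\le C$ for $|z|\le r$.*
4. *For $z$ outside the discs and $t\ge2$, the vectors $\mathbf B_{\mathbf J}(z)^{\pm1}x$ can be computed within $2^{-t}\|x\|$ in $Kt^{O(1)}$ operations.*

The proof is in Appendix A.

**Definition 3.** The *spline space* $\mathcal V_m$ consists of the functions $p(z)=\mathbf B(z)\sum_{i<m}h_iz^i$ with $h_i\in\mathbb C^K$. Its coefficient norm is $\|p\|_{\rm c}=\max_i\|h_i\|$.

This space has dimension $Km$. Proposition 1 and Liouville's theorem give
$$\|p(x)\|\le\tfrac32m\|p\|_{\rm c}\quad(-1\le x\le 1),\qquad q^2\,\mathcal V_e\mathcal V_m\subset\mathcal V_{e+m+28}.\tag{1}$$

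## III. Graph-Spline Assisted Coded Computing

Fix $\rho\in(0,1]$ and $\gamma\in(0,1)$. Let $\Omega\subset\mathbb C^d$ consist of the points all of whose coordinates are at distance less than $\rho$ from $[-1,1]$. Let $\mathcal H$ be the class of holomorphic functions on $\Omega$ that are real at real points and bounded by 1. Matrix inputs are flattened, and matrix outputs are treated entry by entry.

The master holds $\mathbf X_0,\dots,\mathbf X_{K-1}\in[-1,1]^d$, where $K\ge2$. A *scheme* consists of two deterministic maps, neither of which depends on $f\in\mathcal H$. The encoder maps the data to $N$ shares in $\Omega\cap\mathbb R^d$. The decoder maps the data and the responses to estimates $\hat f_j$.

An honest worker returns the value of $f$ at its share, with an arbitrary error of size at most $2^{-b}$, where $b\ge2$. At most $S$ workers return nothing, and at most $A$ return arbitrary numbers. We put $F=S+2A$ and define
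$$\mathcal E=\inf_{\text{schemes}}\ \sup\ \max_j|\hat f_j-f(\mathbf X_j)|,$$
where the supremum is over the data, $f\in\mathcal H$, the faults and the errors. Arithmetic and elementary functions at the master are exact and have unit cost.

Suppose $F\le(1-\gamma)N$. GSCC has one design parameter, an even integer $n\ge28$. Set
$$L=\lceil10/\gamma\rceil n,\qquad \Lambda=K^{C_0L},\qquad T=K^{C_1},\qquad\eta=8T^{-n},$$
where $C_0$ is a large absolute constant and $C_1$ is large in terms of $C_0,\rho,\gamma$. We call $n$ *feasible* if
$$KL\le\gamma N/2\qquad\text{and}\qquad n\log T\le b.\tag{2}$$

### A. Encoding

Let
$$\psi(\zeta)=\tfrac\rho4\operatorname{artanh}\big(\zeta^{14}\tanh(1+4/\rho)\big),$$
and let $\theta\in(0,1)$ be the solution of $\psi(\theta)=1$. Put $\beta=\theta T$ and $\tilde{\mathbf B}(z)=z^{-14}q(z)\mathbf B(z)$. The encoding functions are
$$\mathbf\Phi(z)=\psi(z/T)\,\tilde{\mathbf B}(z)\,\tilde{\mathbf B}(\beta)^{-1},\qquad u_k(z)=\sum_{j\in[K]}\mathbf\Phi_{kj}(z)\,\mathbf X_j .$$

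**Proposition 2.** *Each of the $d$ coordinates of $(u_k)_{k\in[K]}$ is a graph spline on a neighbourhood of $|z|\le T$. We have $u_k(\beta)=\mathbf X_k$, and $u_k(z)$ stays in a compact subset of $\Omega$ for $|z|\le T$. On $[-1,1]$, $u_k$ is real and $\|u_k\|\le\rho/4$.*

The proof is in Appendix B.

### B. Distribution of Shares

Let $\alpha_l=-1+2l/L$. A *site* is a pair $(l,k)\in[L]\times[K]$, and the value of a vector function $g$ at this site is $g_k(\alpha_l)$. The master forms $R=\lfloor N/(KL)\rfloor$ disjoint *layers* of $KL$ workers. In each layer, one worker receives the share $u_k(\alpha_l)$ of each site. By (2),
$$RKL-F\ge\gamma N/2\ge5nKR.\tag{3}$$

### C. Computation at the Workers

Each worker evaluates $f$ once. The honest responses are therefore noisy values of the graph spline $g=(f\circ u_k)_{k\in[K]}$. The master wants $g(\beta)=(f(\mathbf X_k))_{k\in[K]}$.

### D. Function Reconstruction with Stragglers

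As in erasure decoding of Reed–Solomon codes, we multiply by a function that vanishes at the missing sites. An entire sheet may be missing, so the growth of this function must be spread evenly over the sheets.

**Proposition 3.** *For every set $\mathcal S$ of sites there are $\mathbf J$ and a $\mathbf J$-spline $E$ on $\mathbb C$ such that:*

1. *$E$ vanishes on $\mathcal S$, and $\|E(z)\|=O(|z|^{|\mathcal S|/K+11})$ as $z\to\infty$.*
2. *Every $|E_k|$ is at most $K^{CL}$ on $[-1,1]$, and lies between $K^{-CL}$ and $K^{CL}$ on $|z|=r$.*
3. *The entries of $\mathbf J$, and of $E(z)$ at a point of either set, can be computed to relative accuracy $2^{-t}$ in $K(t+L+\log K)^{O(1)}$ operations.*

The proof is in Appendix C.

Given values $y$ at the sites outside $\mathcal S$, define $\mathcal D_my\in\mathcal V_m$ as follows.

1. Put $y=0$ on $\mathcal S$, and collect the values at $\alpha_l$ in a vector $y_l$.
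2. Find the vector polynomial $w$ of degree less than $L$ with $w(\alpha_l)=\mathbf B_{\mathbf J}(\alpha_l)^{-1}\big(q(\alpha_l)E(\alpha_l)y_l\big)$ for all $l$.
3. Interpolate $\mathbf B^{-1}\big((\mathbf B_{\mathbf J}w)/(qE)\big)$ at the roots of $z^m=r^m$ by a vector polynomial $\hat h$ of degree less than $m$. Put $\mathcal D_my=\mathbf B\hat h$.

If $A=0$, the master takes one response from each site that has any, and computes $\hat p=\mathcal D_ny$. From the coefficients $\hat h_i$ of $\hat p$ it outputs
$$\hat f=\operatorname{Re}\Big(\mathbf B(\beta)\sum_{i<n/2}\hat h_i\beta^i\Big).\tag{4}$$

### E. Function Reconstruction with Byzantine Workers

If $A>0$, the master does the following for each layer and each integer $1\le e\le L-3n$.

1. Minimize $\sum|q^2Gy-Z|^2$, summed over the responses of the layer. Here $Z\in\mathcal V_{e+2n}$, and $G\in\mathcal V_e$ has a coefficient vector of Euclidean norm 1. This is a singular value computation.
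2. Keep the responses at whose sites $|G|\ge\Lambda^{-2}$. If at least $2nK$ remain, apply $\mathcal D_n$ to them to obtain a *candidate*.

A candidate is *accepted* if it is within $\Lambda^7\eta$ of all but at most $A$ of the responses from all layers. The master applies (4) to any accepted candidate.

## IV. Error Bounds

We begin with the operator norm. Unlike the bound in [1, Theorem 1], ours does not depend on the positions of the stragglers.

**Theorem 1.** *Let $m\ge1$, and suppose that values are given at $K(m+25)$ or more sites. Then $\mathcal D_m$ reproduces every element of $\mathcal V_m$, and*
$$\|\mathcal D_my\|_{\rm c}\le\Lambda\max|y|.$$

The proof is in Appendix D. It leads to the following guarantee, in every dimension $d$.

**Theorem 2.** *Let $F\le(1-\gamma)N$ and let $n$ be feasible. Then the worst-case error of GSCC on $\mathcal H$ is at most $C\theta^{n/2}$.*

*Encoding takes $O(N)+K(L\log K)^{O(1)}$ operations per coordinate. If $A=0$, so does decoding. If $A>0$, decoding takes a number of operations and singular value decompositions that is polynomial in $N$.*

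The proof is in Appendix E. The next theorem shows that neither restriction in (2) can be avoided.

**Theorem 3.** *Let $d\ge2K$, $N\ge K$ and $\mu=KF/N\ge2$. Then*
$$\mathcal E\ge\max\big\{2^{-300N/K},\ 2^{-1-2b/\log\mu}\big\}.$$

The proof is in Appendix F. Together, the two theorems give our main result.

**Corollary 1.** *Let $d\ge2K$, $N\ge K$ and $2N/K\le F\le(1-\gamma)N$. Put $D=\min\{N/K,\ b/\log(KF/N)\}$. Then*
$$2^{-1-300D}\le\mathcal E\le C\,2^{-cD},$$
*where $C,c>0$ depend only on $\rho$ and $\gamma$. The upper bound holds for every $d$, with a linear encoder. If $A=0$, it is attained with $O(N)+Kb^{O(1)}$ operations per coordinate.*

*Proof.* The lower bound is Theorem 3. If $K<16\mu$, apply GSCC to the whole batch. Otherwise split the batch into groups of sizes between $4\mu$ and $10\mu$, and allot $\lfloor N/K\rfloor\ge N/(2K)$ workers per data block. Every group then has at least $2F$ workers, so GSCC applies to it with $\gamma=1/2$.

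In both cases, the logarithm of the size of a group is at most $5\log\mu$. Hence every even $n$ with $28\le n\le cD$ is feasible, and we take the largest. If there is none, then $D\le C$ and the zero estimate suffices. The cost follows from Theorem 2 and (2). ∎

For $F<\lfloor N/K\rfloor$, replication followed by a median has error $2^{-b}$. The constant functions $\pm2^{-b}$ show that this is optimal.

### A. Comparison with BSCC and BACC

The encoders used in [1] and [6] have the form $u(z)=\sum_j\mathbf X_j\Phi_j(z)$, where
$$\Phi_j(z)=\frac{w_j/(z-\beta_j)}{\sum_iw_i/(z-\beta_i)},\qquad\beta_j=\cos\frac{(2j+1)\pi}{2K},$$
with Lagrange or Berrut weights $w_j$. Let $\Lambda_{\rm enc}$ be the maximum of $\sum_j|\Phi_j|$ over the evaluation points. For points in $[-1,1]$, it is at most polynomial in $K$ for both choices.

**Proposition 4.** *Consider such an encoder with $K\ge3$ and any real evaluation points. Suppose that $S\ge N/2$ and*
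$$b\le(\lfloor K/3\rfloor-1)\log3-\log\Lambda_{\rm enc}.$$
*Then every decoder that uses only the responses has worst-case error at least $1/2$, even for $d=1$ and $f(x)=x/2$.*

The proof is in Appendix G. Thus BSCC and BACC need $\Omega(K)$ bits when half of the workers straggle, however many workers there are. GSCC reaches any fixed accuracy with $O(\log K)$ bits and $O(K)$ workers.

## V. Future Work

Corollary 1 leaves open the constants in the exponent, the range $\lfloor N/K\rfloor\le F<2N/K$, the limit $F/N\to1$, and the optimal error for $d<2K$. Its converse concerns the worst function in $\mathcal H$, so particular functions may cost less. We do not know whether Byzantine errors can also be corrected in nearly linear time.

## Appendix

### A. Proof of Proposition 1

Let $m_s(z)=\sqrt{1-\epsilon^2/(z-a_s)^2}$ be the branch that is holomorphic off $I_s$ and tends to 1 at infinity. It changes sign across $I_s$. Put
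$$\mathbf M_s=\tfrac12(\mathbf I+\mathbf J_s)+\tfrac12m_s(\mathbf I-\mathbf J_s).$$
Then $\mathbf M_s^+=\mathbf J_s\mathbf M_s^-$, and $\mathbf M_s^{-1}$ is obtained by replacing $m_s$ with $1/m_s$.

For a Laurent series $G=\sum_jc_j(z-a_s)^j$, put $|G|_s=\sum_j2^{|j|}\|c_j\|$. This norm is submultiplicative. Let $[G]_+$ and $[G]_-$ be the parts with $j\ge0$ and $j<0$. Since $|m_s-1|_s\le4\epsilon^2$, we have $|\mathbf M_s-\mathbf I|_s\le4\epsilon^{1/4}$.

**Lemma 1.** *Let $\mathcal M_sH$ denote either $(\mathbf M_s-\mathbf I)H$ or $(\mathbf M_s-\mathbf I)(H-H(a_s))$. Let $\Psi_s$ be power series about the points $a_s$ with $|\Psi_s|_s\le\kappa$. There are power series $H_s$ and a function $V$ holomorphic off the knots, both linear in $\Psi$, such that*
$$\Psi_s+V=H_s+\mathcal M_sH_s\quad\text{on }U_s\setminus I_s .$$
*Moreover $|H_s-\Psi_s|_s\le\kappa/2$, and $\|V(z)\|\le\kappa\min\{1/2,C/|z|\}$ outside the discs. If $\mathbf J=\mathbf P$, the bounds also hold in the Euclidean norm.*

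*Proof.* Write $G_s=\mathcal M_sH_s$ and consider the system
$$H_s=\Psi_s-[G_s]_++\sum_{s'\ne s}[G_{s'}]_-,\tag{5}$$
in which the last sum is expanded about $a_s$. For $s'\ne s$ we have $|(z-a_{s'})^{-1}|_s\le1/2$. Hence the right side of (5) is Lipschitz in $H$ with constant $56\epsilon^{1/4}$, in the norm $\max_s|H_s|_s$. For small $\epsilon$ there is a unique solution, and $|G_s|_s\le8\epsilon^{1/4}\kappa$.

Put $V=\sum_s[G_s]_-$. The stated identity holds for $1/2<|z-a_s|<2$, and it continues $V$ to $U_s\setminus I_s$. The bounds follow from the bound on $G_s$. The same proof works in the Euclidean norm when $\mathbf J=\mathbf P$, since each $\mathbf P_s$ is an isometry. ∎

The contraction estimate also holds without the weights $2^{|j|}$. In that weaker norm, discarding the terms with $|j|>t$ changes each iterate of (5) by $O(2^{-t}\kappa)$. Each $\mathbf J_s$ has one nonzero entry per row. For vector data, $O(t)$ truncated iterations therefore give $H_s(a_s)$, and $V(z)$ outside the discs, within $2^{-t}\kappa$ at cost $Kt^{O(1)}$.

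Apply Lemma 1 with the first operator and $\Psi_s=\mathbf I$, and set $\mathbf B_{\mathbf J}=\mathbf I+V$. This gives property 1. On $U_s$ we have $\mathbf B_{\mathbf J}=\mathbf M_sH_s$, with $H_s$ invertible.

If $g$ is a $\mathbf J$-spline, then $\mathbf M_s^{-1}g$ has equal boundary values on the two sides of $I_s$. At the endpoints it grows at most like the inverse square root of the distance. Morera's theorem and removal of isolated singularities give property 2.

For property 3, note that $(z-a_s)m_s$ is bounded on $U_s$, and that (5) is invariant under complex conjugation when $\mathbf J=\mathbf P$. For property 4, take $\Psi_s=x$, and compute the inverse by the Neumann series that property 1 provides. ∎

### B. Proof of Proposition 2

For $|\zeta|\le1$ we have $|\psi|\le1+\rho/4$ and $|\operatorname{Im}\psi|\le\pi\rho/16$. So $\psi(\zeta)x$ is within $\rho/2$ of $[-1,1]$ whenever $x\in[-1,1]$.

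Schwarz's lemma gives $|\psi(\zeta)|\le2|\zeta|^{14}$. Thus $\mathbf\Phi$ has no pole at 0, and its columns are graph splines. Clearly $\mathbf\Phi(\beta)=\mathbf I$, and $\mathbf\Phi$ is real on $[-1,1]$.

For $|z|\ge r$ we have $\|\tilde{\mathbf B}(z)-\mathbf I\|\le C/|z|$. For $|z|\le r$ we have $\|\psi(z/T)\tilde{\mathbf B}(z)\|\le CT^{-14}$. Consequently
$$\|\mathbf\Phi(z)-\psi(z/T)\mathbf I\|\le C/T\qquad(|z|\le T),$$
and $\|\mathbf\Phi\|\le C/T$ on $[-1,1]$. Since $T\ge2^{C_1}$, a large $C_1$ makes both bounds at most $\rho/4$. ∎

### C. Proof of Proposition 3

The factor $\log K$ in the precision comes from the following lemma. Let $\Gamma\subset\Sigma$ be the union of the $K$ circles $|z|=r$, with the uniform probability measure.

**Lemma 2.** *Let $v$ be subharmonic on $\Sigma$ and continuous for $|z|\ge r$, with $v\le L\ln|z|+O(1)$ at infinity. Then*
$$\max_\Gamma v\le\int_\Gamma v+CL\log K.$$

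*Proof.* Given a continuous function $\varphi$ on $\Gamma$, extend it to a bounded harmonic function on the exterior part of each sheet. Restrict this to the circles $|z|=2r$, and solve the Dirichlet problem with these values on the part of $\Sigma$ over $|z|<2r$. Let $\mathcal Q\varphi$ be the restriction of the solution to $\Gamma$.

The operator $\mathcal Q$ is positive and fixes constants. It also preserves the mean, because the sum of a harmonic function over the sheets is harmonic in the disc. The maximum principle, applied first to $v-L\ln(|z|/r)$ outside $\Gamma$ and then to $v$ over $|z|<2r$, gives
$$v\le\mathcal Qv+L\ln2\quad\text{on }\Gamma.\tag{6}$$

Let $\varphi\ge0$ have mean $\bar\varphi_k$ on circle $k$. By Harnack's inequality, its exterior extension lies between $\bar\varphi_k/3$ and $3\bar\varphi_k$ on $|z|=2r$. In particular, $\mathcal Q$ has norm at most $3K$ from $L^1$ to $L^\infty$.

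Seen from any point of circle $k$, the outer circles of sheet $k$ and of each neighbouring sheet have harmonic measure at least $c$. To see this, keep only two sheets joined along $I_s$ and remove the other closed discs $\overline U_{s'}$. This can only decrease harmonic measure, and it leaves one of finitely many connected domains that do not depend on $K$.

It follows that $\mathcal Q\varphi\ge c\,\mathbf W\bar\varphi$ for $\varphi\ge0$. So $\mathcal Q\varphi=c\,\mathbf W\bar\varphi+(1-c)\mathcal Q_1\varphi$, where $\mathcal Q_1$ is positive and preserves constants and means. By Jensen's inequality, $\mathcal Q_1$ is a contraction on $L^2$. Hence $\mathcal Q$ has $L^2$ norm at most $\lambda'=1-c(1-\lambda)<1$ on functions of mean zero.

For $\varphi\ge0$ and a suitable $t=O(\log K)$, we obtain
$$\sup_\Gamma\Big|\mathcal Q^t\varphi-\int_\Gamma\varphi\Big|\le9K^2(\lambda')^{t-2}\int_\Gamma\varphi\le\frac12\int_\Gamma\varphi.$$
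Take $\varphi=\max_\Gamma v-v$. Iterating (6) at a point where $\varphi=0$ gives $\frac12\int_\Gamma\varphi\le tL\ln2$. ∎

We now construct $E$, first with real exponents and then with integer ones.

*Step 1: a family of potentials.* Let $\Pi_k(z)=\prod_{l:(l,k)\in\mathcal S}(z-\alpha_l)$, let $\nu_k$ be its degree, and let $\bar\nu=|\mathcal S|/K$. Put
$$\tau=\ln(2/\epsilon),\qquad \xi_s=\tfrac12(z-a_s)(1+m_s).$$
The function $\xi_s$ is holomorphic and zero-free off $I_s$, and $\xi_s\sim z$ at infinity. Its continuation across $I_s$ is $e^{-2\tau}/\xi_s$.

A *flow* is a family $\omega=(\omega_s)$ of vectors in $\mathbb R^K$ with $\mathbf P_s\omega_s=-\omega_s$. Given a flow and $\phi\in\mathbb R^K$, apply Lemma 1 with the second operator, $\mathbf J=\mathbf P$, and
$$\Psi_s=\phi+\ln\Pi+\sum_{s'\ne s}\omega_{s'}\ln\xi_{s'}.$$
Here we use fixed branches of $\ln(z-\alpha_l)$ and $\ln\xi_{s'}$, which are uniformly bounded on $|z-a_s|\le3$. Define
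$$v=\phi+\ln|\Pi|+\sum_s\omega_s\ln|\xi_s|+\operatorname{Re}V.$$
On $U_s$ this equals
$$v=\big(\operatorname{Re}H_s(a_s)-\tau\omega_s\big)+\omega_s\ln|e^\tau\xi_s|+\operatorname{Re}\chi_s,\qquad\chi_s=\mathbf M_s\big(H_s-H_s(a_s)\big).\tag{7}$$
The function $\chi_s$ is bounded and satisfies $\chi_s^+=\mathbf P_s\chi_s^-$. The function $\ln|e^\tau\xi_s|$ changes sign under continuation across $I_s$. So the last two terms of (7) are harmonic on the part of $\Sigma$ over $U_s$. The first term is also harmonic there if the vector
$$\delta_s=(\mathbf I-\mathbf P_s)\operatorname{Re}H_s(a_s)-2\tau\omega_s$$
vanishes.

*Step 2: balancing the growth.* Write $(\nabla\phi)_s=(\mathbf I-\mathbf P_s)\phi$. The operator $\mathcal M_s$ annihilates constants, so
$$\delta=\nabla\phi+\mathcal N(\omega)-2\tau\omega,$$
where $\mathcal N$ is an affine map on flows. By Lemma 1, $\|\mathcal N(0)\|\le CL$. Also, $\mathcal N$ is Lipschitz in both the maximum and the Euclidean norm, with a constant independent of $\epsilon$ and $K$.

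The orthogonal complement of the gradients $\nabla\phi$ consists of the flows with $\sum_s\omega_s=0$. Let $\mathcal P$ be the orthogonal projection onto it. Since $\sum_s(\nabla\phi)_s=28(\mathbf I-\mathbf W)\phi$, there is a gradient $\omega^0$ with $\sum_s\omega^0_s=\bar\nu\mathbf 1-\nu$. For small $\epsilon$, the map
$$\omega\mapsto\omega^0+\frac1{2\tau}\mathcal P\mathcal N(\omega)\tag{8}$$
is a Euclidean contraction with constant at most $1/2$. Let $\omega$ be its fixed point. Then $2\tau\omega-\mathcal N(\omega)$ is a gradient $\nabla\phi$, and we choose $\phi$ with zero sum. For this pair, $\delta=0$ and $\nu+\sum_s\omega_s=\bar\nu\mathbf1$.

Thus $v$ is harmonic on $\Sigma$, except for singularities $\ln|z-\alpha_l|$ at the sites of $\mathcal S$. At infinity, $v_k=\bar\nu\ln|z|+\phi_k+o(1)$, so $\int_\Gamma v=\bar\nu\ln r$. Lemma 2 applies to $v$, and also to $\sum_l\ln|z-\alpha_l|-v$. Hence
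$$|v|\le CL\log K\ \text{ on }\Gamma,\qquad v\le CL\log K\ \text{ over }|z|\le r,\tag{9}$$
where the second bound follows from the maximum principle.

*Step 3: rounding.* Choose an integer flow $\hat\omega$ and a real vector $\hat\phi$ with $\|\hat\omega_s-\omega_s\|\le3/4$ and $\|\hat\phi-\phi\|\le1$. Mark the objects of Step 1 for this pair with hats, and put
$$E=e^{\hat\phi+\hat V}\;\Pi\;\prod_s\xi_s^{\hat\omega_s}.$$
On $U_s$ we have $E=\xi_s^{\hat\omega_s}\exp(\hat H_s(a_s)+\hat\chi_s)$. Therefore $E$ is bounded there, and $E^+=\mathbf J_sE^-$ with
$$\mathbf J_s=\operatorname{diag}\Big(\exp\big((\mathbf I-\mathbf P_s)\hat H_s(a_s)-2\tau\hat\omega_s\big)\Big)\mathbf P_s.$$
The exponent changes sign under $\mathbf P_s$, so $\mathbf J_s^2=\mathbf I$. Its real part is $\hat\delta_s$. Since $\delta_s=0$, we have $\|\hat\delta_s\|\le\frac32\tau+C$, with $C$ independent of $\epsilon$. Hence $\|\mathbf J_s\|\le\epsilon^{-7/4}$ for small $\epsilon$. This is the last condition on $\epsilon$.

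Rounding changes each exponent of growth by at most $14\cdot\frac34<11$, which gives property 1. It changes $v$ by at most $C$ on $[-1,1]$ and on $\Gamma$, so (9) gives property 2.

For property 3, a suitable pair $(\hat\phi,\hat\omega)$ is obtained from $O(\log KL)$ iterations of (8). The map $\mathcal N$ is evaluated by (5). The remaining operations only require inverting $\mathbf I-\mathbf W$ on vectors with zero sum, for which $O(\log KL)$ terms of $\sum_i\mathbf W^i$ suffice. All these vectors have norm $(KL)^{O(1)}$. One more use of (5) gives $\hat V(z)$ and $\hat H_s(a_s)$, and hence $E(z)$ and $\mathbf J$, at the stated cost. ∎

### D. Proof of Theorem 1

Suppose that $y$ consists of values of $p=\mathbf Bh\in\mathcal V_m$. Then $qEp$ is a $\mathbf J$-spline whose exponent of growth is at most
$$14+(|\mathcal S|/K+11)+(m-1)\le L-1.$$
By Proposition 1, $\mathbf B_{\mathbf J}^{-1}(qEp)$ is a polynomial of degree less than $L$. It agrees with $w$ at every $\alpha_l$, because $E$ vanishes at the missing sites. So it equals $w$, and $\hat h=h$.

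For the norm, the matrices $\mathbf B^{\pm1}$ and $\mathbf B_{\mathbf J}^{\pm1}$ have norm at most 2 at the points used. Multiplication and division by $qE$ each contribute a factor of at most $K^{CL}$. On $|z|=r$, the moduli of the Lagrange polynomials for the nodes $\alpha_l$ sum to at most
$$\sum_{l\in[L]}\frac{(r+1)^{L-1}}{(2/L)^{L-1}\,l!\,(L-1-l)!}\le C^L.$$
Finally, by the discrete Fourier formula, the coefficients of $\hat h$ are bounded by the values that it interpolates. The product of these factors is at most $K^{C_0L}$. ∎

### E. Proof of Theorem 2

We take $C_0$ so large that $\Lambda\ge10KL^2\max_{[-1,1]}|q|^2$. We then take $C_1$ so large that $\Lambda^8\le T^{n/4}$ and $T^{-1/4}\le\theta^{1/2}$.

*Approximation.* By Propositions 1 and 2, $g=\mathbf B\sum_{i\ge0}h_iz^i$ for $|z|\le T$. Since $\|g\|\le1$, Cauchy's estimate gives $\|h_i\|\le2T^{-i}$. Hence $p=\mathbf B\sum_{i<n}h_iz^i\in\mathcal V_n$ is within $6T^{-n}$ of $g$ on $[-1,1]$.

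By Cauchy's estimate again, $f$ is $(2/\rho)$-Lipschitz in the maximum norm on $\|x\|\le\rho/2$. We compute the shares within $\rho T^{-n}/2$. Then, by (2), every honest response is within $\eta$ of the value of $p$ at its site.

We claim that the spline $\hat p$ used in (4) satisfies
$$\|\hat p-p\|_{\rm c}\le2\Lambda^8\eta.\tag{10}$$
Throughout, $\mathcal D_n$ is computed within $\eta$ in the coefficient norm.

*Stragglers only.* By (3), at least $5nK$ sites have a response. Theorem 1 gives $\|\hat p-p\|_{\rm c}\le2\Lambda\eta$.

*Byzantine workers.* By (3), some layer has $S'$ stragglers and $A'$ Byzantine workers with $S'+2A'\le KL-5nK$. Take $e=\lfloor A'/K\rfloor+1$, so that $A'<Ke\le A'+K$. This layer has at least $A'+5nK\ge K(e+3n)$ honest responses. In particular, $e\le L-3n$.

Since $\dim\mathcal V_e>A'$, some normalized $G_0\in\mathcal V_e$ vanishes at all Byzantine sites of the layer. By (1), the pair $(G_0,q^2G_0p)$ is admissible. Comparison with it shows that the minimizing pair satisfies
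$$|q^2Gy-Z|\le\Lambda\eta\quad\text{at every response of the layer}.$$

The function $q^2Gp-Z\in\mathcal V_{e+2n}$ therefore has modulus at most $2\Lambda\eta$ at the honest sites. By Theorem 1, its coefficient norm is at most $2\Lambda^2\eta$. By (1), its modulus is at most $\Lambda^3\eta$ at every site. Thus
$$|G|\,|y-p|\le2\Lambda^3\eta$$
at every response of the layer, including the Byzantine ones.

We have $\|G\|_{\rm c}\ge1/\Lambda$. So, by Theorem 1, fewer than $K(e+25)$ sites have $|G|<\Lambda^{-2}$. Hence at least $KL-S'-K(e+n)\ge2nK$ responses are kept, and each is within $2\Lambda^5\eta$ of $p$. The resulting candidate is within $3\Lambda^6\eta$ of $p$ in the coefficient norm. By (1), it is within $\Lambda^7\eta$ of every honest response, so it is accepted.

Conversely, any accepted candidate is within $2\Lambda^7\eta$ of $p$ at the sites of at least $RKL-S-2A$ workers. By (3), these include $5nK$ distinct sites. Theorem 1 now gives (10).

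*Extrapolation.* By (4), (10) and the bound on $h_i$,
$$\|\hat f-g(\beta)\|\le\frac32\Big(2\Lambda^8\eta\,T^{n/2}+\frac{2\theta^{n/2}}{1-\theta}\Big)\le24\,T^{-n/4}+\frac{3\theta^{n/2}}{1-\theta}\le C\theta^{n/2}.$$

*Cost.* Every factor in the encoder and in $\mathcal D_n$ has norm $K^{O(L)}$, and $1/\eta=K^{O(L)}$. It therefore suffices to take $t=O(L\log K)$ in Propositions 1 and 3. Each of the two maps uses $O(L)$ such evaluations and $O(K)$ scalar interpolations of size at most $L$. Handling the messages takes $O(N)$ operations.

If $A>0$, the responses may first be clipped to $[-2,2]$, which changes no honest response. There are at most $RL\le N$ candidates, and each requires one singular value problem of size $O(N)$. Its matrix is formed from the responses and the fixed values $\mathbf B(\alpha_l)$. ∎

### F. Proof of Theorem 3

Fix a scheme and a dataset. Suppose that some $f\in\mathcal H$ has modulus at most $2^{-b}$ at all but $F$ shares. Let up to $S$ of the exceptional workers straggle, and split the rest into two sets of size at most $A$. Let the first set report $f$, the second report $-f$, and all other workers report 0. These responses are consistent with both $f$ and $-f$. So the worst-case error is at least $|f(\mathbf X_j)|$, for every $j$.

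Choose a power of two $d'$ with $K\le d'<2K$. Let the $\mathbf X_j$ be distinct rows of a Hadamard matrix of order $d'$, padded with zeros. The real linear map $\pi(z)=(\mathbf X_j^{\mathsf T}z/d')_{j\in[K]}$ sends $\mathbf X_j$ to the unit vector $e_j$. Bessel's inequality gives $\|\pi(z)\|_2\le2$ on $\Omega$. Let $x_1,\dots,x_N\in\mathbb R^K$ be the images of the shares under $\pi$.

*Precision.* Some $j$ satisfies $\sum_ix_{ij}^2\le4N/K$. For this $j$, all but at most $F$ workers have $x_{ij}^2\le4/\mu$. Put $t=\lceil2b/\log\mu\rceil$ and $f=(\pi_j/2)^t\in\mathcal H$. At the shares of these workers, $|f|\le\mu^{-t/2}\le2^{-b}$. On the other hand, $f(\mathbf X_j)=2^{-t}\ge2^{-1-2b/\log\mu}$.

*Workers.* We construct $f$ as a product of two kinds of factors, each belonging to $\mathcal H$.

- Call worker $i$ *near* $j$ if $\|x_i-e_j\|_2<1/2$. If it is not near $j$, let $v$ be the unit vector in the direction of $e_j-x_i$. The factor $v^{\mathsf T}(\pi(z)-x_i)/4$ vanishes at its share and is at least $1/8$ at $\mathbf X_j$.
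- Call a set $I$ of workers *good* for $j$ if the projection of $e_j$ onto $\operatorname{span}\{x_i:i\in I\}$ has squared length at most $1/2$. Then some unit vector $v$ orthogonal to this span has $v_j\ge2^{-1/2}$. The factor $v^{\mathsf T}\pi(z)/2$ vanishes at all shares in $I$ and is at least $2^{-3/2}$ at $\mathbf X_j$.

Each worker is near at most one index. So fewer than $K/2$ indices have more than $2N/K$ near workers. If $K<16$, choose any other index and use one factor for each worker that is not near it. This gives an error of at least $8^{-N}\ge2^{-48N/K}$.

Now let $K\ge16$ and $m=\lfloor K/16\rfloor$. The squared projections of all the $e_j$ onto a subspace sum to its dimension. Hence a set of $m$ workers fails to be good for at most $2m\le K/8$ indices. So, for fewer than $K/2$ indices, a uniformly random $m$-set fails with probability above $1/4$. We can therefore fix $j$ that has at most $2N/K\le F$ near workers and failure probability at most $1/4$.

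Order the workers uniformly at random and read them in rounds. A round starts whenever at least $m$ workers are unread. It ends when $m$ workers have been read in it, or earlier if the set read in it stops being good. Call the round *bad* if its final set is not good. Subsets of good sets are good, so a round is bad exactly when the next $m$ workers at its start do not form a good set. Every round consists of a good set and at most one further worker.

Condition on everything read before a given round. The unread workers are still uniformly ordered, so the next $m$ of them have the same distribution as the last $m$. Unconditionally, the last $m$ form a uniformly random $m$-set. Hence the probability that this round occurs and is bad is at most $1/4$.

Put $t_0=2\lceil N/m\rceil\le66N/K$. By Markov's inequality, with probability at least $1/2$, fewer than $t_0/2$ of the first $t_0$ rounds are bad. With probability at least $3/4$, the last $m$ workers form a good set. Fix an order with both properties.

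There are fewer than $t_0$ rounds in this order, since otherwise more than $N$ workers would be read. The workers left unread lie among the last $m$, so they form a good set. Thus all workers are covered by at most $t_0$ good sets and $t_0$ single workers.

Multiply the corresponding factors, omitting the single workers that are near $j$. The product belongs to $\mathcal H$ and vanishes at all but at most $F$ shares. Its value at $\mathbf X_j$ is at least $2^{-9t_0/2}\ge2^{-300N/K}$. ∎

**Remark 1.** The same dataset shows why finite smoothness does not suffice when $d\ge2K$. If $F\ge\lfloor N/K\rfloor$, some $j$ has at most $F$ near workers. Take $f(x)=\chi(\|\pi(x)-e_j\|_2^2)$, where $\chi$ is smooth, $\chi(0)=1$, and $\chi=0$ on $[1/4,\infty)$. This function forces an error of 1, although its derivatives of each order are bounded independently of $N$, $K$ and $d$.

### G. Proof of Proposition 4

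By symmetry, assume that at most $N/2$ evaluation points are positive, and let their workers straggle. Put $t=\lfloor K/3\rfloor-1$. At least $t+1$ of the points $\beta_j$ lie in $[1/2,1]$. So there is a real vector $x$ with $\|x\|=1$, supported on these indices, such that
$$\sum_jx_jw_j(\beta_j-\tfrac34)^i=0\qquad(0\le i<t).$$
For $\alpha\le0$, expand $1/(\alpha-\beta_j)$ as a geometric series in $\beta_j-\frac34$. The first $t$ terms cancel, which leaves
$$\Big|\sum_jx_j\Phi_j(\alpha)\Big|=\Big|\sum_jx_j\Phi_j(\alpha)\Big(\frac{\beta_j-3/4}{\alpha-3/4}\Big)^t\Big|\le3^{-t}\Lambda_{\rm enc}\le2^{-b}$$
at every remaining evaluation point. All responses can therefore be zero for both datasets $x$ and $-x$. Their correct outputs differ by 1 in some entry. ∎
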